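\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Direct Proof of the Merged Network Formula for Guaranteed Quantization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantization makes a neural network cheaper to store, but it also changes the outputs. Cooke, Mo, and Xiang showed that the worst change over an input set equals the supremum of the output norm of one merged network. This paper proves their theorem in full generality from the definitions alone. Instead of calculating the merged network layer by layer, we cut each of its states in half and recognize the resulting equations as the definitions of the original and quantized networks. A small example that can be checked by hand illustrates the argument.
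\end{abstract}

\section{Introduction}

Neural networks intended for embedded hardware are often quantized, that is, their parameters are replaced by low-precision values. Before the quantized network takes the place of the original, one wants a bound on the output error that holds for every admissible input. Such bounds have been obtained by differential verification \cite{reludiff,qebverif} and by zonotopic analysis \cite{debbas}. Cooke, Mo, and Xiang \cite[Theorem~1]{cooke} reduce the problem to the analysis of a single merged network, to which existing optimization and reachability tools apply.

The merging construction has appeared in several settings. Without its last layer, it is the parallelization of Petersen and Voigtlaender \cite[Definition~2.7]{petersen}, who leave its verification to the reader. El Ghaoui et al.\ do the same for parallel connections and sums of networks regarded as systems of equations \cite[Section~2.4]{elghaoui}. Grohs et al.\ give a detailed proof for parallelization within their network calculus \cite[Proposition~2.19]{grohs}. In the compression literature, Xiang and Shao \cite[Propositions~1 and~2]{xiang} merge networks of possibly different depths and follow the states through five types of layers. The proof in \cite{cooke} expands the first two layers and then iterates. The shortest written proof of the difference identity known to us is that of Mo et al.\ \cite[Theorem~1]{mo}, who prove one lemma for affine layers and one for ReLU layers, and then compose the layers.

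In this work, we prove the theorem of \cite{cooke} with no lemma and no passage from one layer to the next. The theorem is elementary, so the gain is modest, and we claim no new principle. In particular, identifying the output of a network from any sequence that satisfies its equations is the viewpoint of \cite[Definition~2.3]{grohs} and \cite{elghaoui}, and authors who omit the verification may well have had a similar argument in mind. Section II fixes the notation, Section III contains the proof and compares it with earlier ones, Section IV works through an example, and Section V concludes.

\section{Preliminaries}

Fix a depth $L\ge 1$ and widths $n_0=n_u,n_1,\ldots,n_L=n_y$. Layer $\ell$ has a weight matrix $\mathbf{W}_\ell\in\mathbb{R}^{n_\ell\times n_{\ell-1}}$, a bias $\mathbf{b}_\ell\in\mathbb{R}^{n_\ell}$, and an arbitrary activation $\psi_\ell:\mathbb{R}\to\mathbb{R}$. We write $\phi_\ell$ for the map that applies $\psi_\ell$ to each entry of a vector of any length. The feedforward network $\Phi:\mathbb{R}^{n_u}\to\mathbb{R}^{n_y}$ is defined by
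\begin{align}\label{eq:nn}
\begin{cases}
\mathbf{u}_0=\mathbf{u}\\
\mathbf{u}_\ell=\phi_\ell(\mathbf{W}_\ell\mathbf{u}_{\ell-1}+\mathbf{b}_\ell),~1\le\ell\le L\\
\Phi(\mathbf{u})=\mathbf{u}_L .
\end{cases}
\end{align}

A scale $S\ne0$, an integer offset $Z$, and a rounding rule $\mathsf{int}:\mathbb{R}\to\mathbb{Z}$ determine the quantizer
\begin{align}\label{eq:q}
\mathsf{Q}(r)=\mathsf{int}(r/S)-Z .
\end{align}
Applying it to every weight and bias gives the quantized network $\Phi_{\mathsf{Q}}:\mathbb{R}^{n_u}\to\mathbb{R}^{n_y}$, defined by
\begin{align}\label{eq:qnn}
\begin{cases}
\mathbf{u}_0=\mathbf{u}\\
\mathbf{u}_\ell=\phi_\ell(\mathsf{Q}(\mathbf{W}_\ell)\mathbf{u}_{\ell-1}+\mathsf{Q}(\mathbf{b}_\ell)),~1\le\ell\le L\\
\Phi_{\mathsf{Q}}(\mathbf{u})=\mathbf{u}_L .
\end{cases}
\end{align}

\begin{definition}[\cite{cooke}]\label{def:error}
Let $\mathcal{U}\subset\mathbb{R}^{n_u}$ be compact and let $\|\cdot\|$ be a norm on $\mathbb{R}^{n_y}$. The guaranteed quantization error of $\mathbb{M}=\langle\Phi,\mathsf{Q},\mathcal{U}\rangle$ is
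\begin{align}
\rho(\mathbb{M})=\sup_{\mathbf{u}\in\mathcal{U}}\|\Phi(\mathbf{u})-\Phi_{\mathsf{Q}}(\mathbf{u})\| .
\end{align}
\end{definition}

\begin{remark}
In \cite{cooke}, $\Phi_{\mathsf{Q}}$ is introduced as a map between integer vectors but is evaluated at real inputs, so we define it on all of $\mathbb{R}^{n_u}$. Since the activations are arbitrary, suprema are taken in $[0,\infty]$.
\end{remark}

\section{Quantization Error Computation}

The merged network $\tilde\Phi$ of \cite{cooke} consists of $L$ layers of doubled width followed by one linear layer:
\begin{align}\label{eq:merged}
\begin{cases}
\tilde{\mathbf{u}}_0=\mathbf{u}\\
\tilde{\mathbf{u}}_\ell=\phi_\ell(\tilde{\mathbf{W}}_\ell\tilde{\mathbf{u}}_{\ell-1}+\tilde{\mathbf{b}}_\ell),~1\le\ell\le L\\
\tilde\Phi(\mathbf{u})=\begin{bmatrix}\mathbf{I}_{n_y}&-\mathbf{I}_{n_y}\end{bmatrix}\tilde{\mathbf{u}}_L .
\end{cases}
\end{align}
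Its parameters are\footnote{We correct two misprinted sizes in \cite{cooke}: both zero blocks of $\tilde{\mathbf{W}}_\ell$ are $n_\ell\times n_{\ell-1}$, and the zero bias of the last layer, omitted here, has length $n_y$.}
\begin{align*}
\tilde{\mathbf{W}}_1&=\begin{bmatrix}\mathbf{W}_1\\ \mathsf{Q}(\mathbf{W}_1)\end{bmatrix},\\
\tilde{\mathbf{W}}_\ell&=\begin{bmatrix}\mathbf{W}_\ell&\mathbf{0}\\ \mathbf{0}&\mathsf{Q}(\mathbf{W}_\ell)\end{bmatrix},&&2\le\ell\le L,\\
\tilde{\mathbf{b}}_\ell&=\begin{bmatrix}\mathbf{b}_\ell\\ \mathsf{Q}(\mathbf{b}_\ell)\end{bmatrix},&&1\le\ell\le L .
\end{align*}

\begin{theorem}[\cite{cooke}]\label{thm:main}
For every $\mathbb{M}=\langle\Phi,\mathsf{Q},\mathcal{U}\rangle$ as in Definition~\ref{def:error}, the network (\ref{eq:merged}) satisfies
\begin{align}\label{eq:main}
\rho(\mathbb{M})=\sup_{\mathbf{u}\in\mathcal{U}}\|\tilde\Phi(\mathbf{u})\| .
\end{align}
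\end{theorem}

\begin{IEEEproof}
Given $\mathbf{u}$, put $\mathbf{x}_0=\mathbf{z}_0=\mathbf{u}$, and for $1\le\ell\le L$ let $\mathbf{x}_\ell$ and $\mathbf{z}_\ell$ be the upper and lower halves of $\tilde{\mathbf{u}}_\ell$. Since $\phi_\ell$ acts entrywise, the two block rows of (\ref{eq:merged}) read
\begin{equation}\label{eq:halves}
\begin{aligned}
\mathbf{x}_\ell&=\phi_\ell(\mathbf{W}_\ell\mathbf{x}_{\ell-1}+\mathbf{b}_\ell),\\
\mathbf{z}_\ell&=\phi_\ell(\mathsf{Q}(\mathbf{W}_\ell)\mathbf{z}_{\ell-1}+\mathsf{Q}(\mathbf{b}_\ell)).
\end{aligned}
\end{equation}
These are the defining recursions (\ref{eq:nn}) and (\ref{eq:qnn}), so
\begin{align}\label{eq:diff}
\tilde\Phi(\mathbf{u})=\mathbf{x}_L-\mathbf{z}_L=\Phi(\mathbf{u})-\Phi_{\mathsf{Q}}(\mathbf{u}).
\end{align}
Taking norms and the supremum over $\mathcal{U}$ gives (\ref{eq:main}).
\end{IEEEproof}

\begin{remark}
The argument differs from the earlier ones as follows.
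\begin{itemize}
\item The proofs in \cite{cooke,xiang,mo} compare the merged network with separate runs of its two components, and carry the agreement through the layers by iteration or composition. Here only $\tilde\Phi$ is run. The vectors $\mathbf{x}_\ell$ and $\mathbf{z}_\ell$ are its halves by definition, and (\ref{eq:halves}) is read off for each $\ell$ without any hypothesis about earlier layers. We do use that a recursion determines its last term. That fact rests on induction, but it is just the statement that (\ref{eq:nn}) and (\ref{eq:qnn}) define functions, which Definition~\ref{def:error} already presupposes.
\item The first layer is a separate case in \cite{cooke,xiang}. With $\mathbf{x}_0=\mathbf{z}_0=\mathbf{u}$, the halves of $\tilde{\mathbf{W}}_1\mathbf{u}$ are $\mathbf{W}_1\mathbf{x}_0$ and $\mathsf{Q}(\mathbf{W}_1)\mathbf{z}_0$, so (\ref{eq:halves}) covers that layer too.
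\item The calculus of \cite{grohs} is closest in spirit. Its parallelization has separate inputs, so reaching (\ref{eq:diff}) there also involves composing with a copying map and a subtraction map, using the composition rule \cite[Proposition~2.6]{grohs}, which is proved by induction. It also assumes one continuous activation and an affine output layer. We need neither the composition rule nor these assumptions.
\end{itemize}
\end{remark}

\begin{remark}
The proof uses neither the form (\ref{eq:q}) of $\mathsf{Q}$ nor the compactness of $\mathcal{U}$. It therefore applies to any input set and any replacement of the parameters that preserves their sizes, including the decimal truncation used in the experiment of \cite{cooke}.
\end{remark}

\section{Numerical Example}

Take $L=2$, all widths equal to one, $\psi_1(t)=\max\{t,0\}$, $\psi_2(t)=t$, and $\mathcal{U}=[0,1]$, with the absolute value as the norm. Let
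\begin{align*}
(\mathbf{W}_1,\mathbf{b}_1,\mathbf{W}_2,\mathbf{b}_2)=(2.4,\,-0.6,\,0.75,\,0.1).
\end{align*}
Rounding to the nearest integer, with $S=1$ and $Z=0$, turns these parameters into $(2,-1,1,0)$. The equations (\ref{eq:halves}) become
\begin{align*}
x_1&=\max\{2.4u-0.6,0\},& x_2&=0.75x_1+0.1,\\
z_1&=\max\{2u-1,0\},& z_2&=z_1 .
\end{align*}
The first line is $\Phi$ and the second is $\Phi_{\mathsf{Q}}$. Subtracting gives
\begin{align*}
\tilde\Phi(u)=\begin{cases}
0.1,&0\le u\le 0.25\\
1.8u-0.35,&0.25\le u\le 0.5\\
0.65-0.2u,&0.5\le u\le 1 .
\end{cases}
\end{align*}
The reachable set of $\tilde\Phi$ is thus $[0.1,0.55]$, and $\rho(\mathbb{M})=0.55$ is attained at $u=0.5$.

\section{Conclusions}

We have given a direct proof of the merged network formula of Cooke, Mo, and Xiang for all depths, widths, entrywise activations, and norms. The upper and lower rows of the merged recursion are the definitions of the original and quantized networks, and the last layer subtracts their outputs. The argument shortens the justification of the formula, while the cost of evaluating the supremum by optimization or reachability analysis stays the same.

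\end{document}
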